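\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convergence and Divergence of Phase Reductions for $n{:}m$ Phase-Locking of Weakly Coupled Analytic Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a phase reduction for weakly coupled, heterogeneous, analytic oscillators near resonance that converges as a series in coupling strength and heterogeneity and is exact on phase-locked states. Its zeros are the locked states of the full system, and its Jacobian gives their slow Floquet exponents without error. The construction assumes analytic phase-isostable coordinates. It applies to any number of oscillators when the perturbation, measured in these coordinates, is below a fixed fraction of the slowest amplitude decay rate. For two oscillators, the usual all-order reduction differs from ours, up to a formal change of phase, by one scalar series that corrects the duration of a phase slip. This series converges for identical, symmetrically coupled oscillators. It diverges for generic analytic perturbations at every ratio $n{:}m$, and then no choice of phase coordinates makes the all-order reduction converge. The same divergence holds for almost every complex-linear coupling of two Stuart--Landau oscillators at $1{:}1$ resonance with transcendental shear ratio.
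\end{abstract}

\section{Introduction}

Neurons, heart cells and chemical reactors often settle into rhythms in which one unit completes $n$ cycles while another completes $m$. The standard tool for studying this $n{:}m$ phase-locking is an autonomous equation for phase differences, whose zeros represent locked states \cite{kuramoto,ermentrout}. The classical equation is accurate to first order in the coupling strength $\ve$. Higher-order terms can now be computed from isochrons \cite{leon,gengel}, from isostable coordinates \cite{wilson,parkwilson}, or by parametrizing the invariant torus \cite{gracht,muolo}. The rigorous theory in \cite{gracht} gives an asymptotic expansion to any finite order.

Park \cite{park} extended the isostable approach to $n{:}m$ locking with nonlinear heterogeneity. That method freezes the phase difference, solves for the amplitudes, and averages once. It reproduces the bifurcation diagrams of weakly attracting neural models well, and it shows that small heterogeneity can change the conclusions drawn from identical oscillators. Two problems are left open in \cite{park}: to find conditions for the separation of timescales on which the method rests, and to treat resonances among more than two oscillators. Both lead to a more basic question. Do high-order reductions converge to an equation that describes the locked states exactly?

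We answer this question for analytic oscillators with analytic phase-isostable coordinates. The main idea is to freeze a Taylor polynomial in the phase differences, where \cite{park} freezes only their values. Let $\eta$ be the size of the perturbation and $\kappa$ the slowest amplitude decay rate.
\begin{itemize}
\item For each degree $r$ with $(r+1)\eta<\kappa/100$, we obtain a convergent equation $\phi'=H(\phi)$ whose error is bounded by a multiple of $|H(\phi)|^{r+1}$. It gives the locked states exactly, and for $r\ge1$ their slow Floquet exponents, for any number of oscillators (Theorem \ref{thm:exact}). For $r\geq1$, the range of $\eta$ is optimal up to a constant.
\item For two oscillators, every reduction that is correct to all orders is formally conjugate to $H/(1+\hat cH)$, where $\hat c$ is a series independent of $\phi$. One of these reductions converges if and only if $\hat c$ does (Theorem \ref{thm:slip}).
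\item The series $\hat c$ converges for a symmetric pair (Theorem \ref{thm:sym}) and diverges generically (Theorem \ref{thm:div}). A frequency mismatch alone can cause the divergence (Corollary \ref{cor:het}).
\end{itemize}

Several earlier ideas are close to ours. The case $r=0$ is the Lyapunov--Schmidt reduction \cite{hale}. It determines stability when there is one critical direction \cite{oliveira}, but it does not in general give the Floquet exponents. Exponentially accurate averaging is due to Neishtadt \cite{neishtadt}; see also \cite{gelfreich}. For slow manifolds, MacKay \cite{mackay} proposed an iteration that retains all nearby equilibria, and conjectured that its error is bounded by arbitrary powers of the local slow velocity. Kristiansen and Wulff \cite{kristiansen} gave a counterexample for powers above the first. Lemma \ref{lem:main} obtains a bound of MacKay's form by a different construction, for powers up to order $\kappa/\eta$. The expression $H/(1+\hat cH)$ is modeled on Kostov's local normal form \cite{kostov}, and $\hat c$ is a formal version of the global invariant of a vector field on the circle \cite{hitchin}. Divergence of a normal form, as opposed to the transformation producing it, was studied in Hamiltonian dynamics by P\'erez-Marco \cite{perez} and Krikorian \cite{krikorian}. We borrow P\'erez-Marco's use of polynomial inequalities.

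Section \ref{sec:background} fixes notation, and Section \ref{sec:derivation} derives the convergent reduction. Section \ref{sec:results} gives the results on locked states, first-order averaging and the all-order reduction. Section \ref{sec:discussion} discusses limitations and uses. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Phase-Isostable Coordinates}

Consider $N+1$ oscillators,
\begin{equation}\label{eq:full}
\frac1{\omega_i}\frac{\dd X_i}{\dd t}=F_i(X_i)+P_i(X_0,\dots,X_N),\qquad i=0,\dots,N.
\end{equation}
The $\omega_i$ are positive integers with greatest common divisor one. Each $F_i$ is real analytic and has a hyperbolic attracting limit cycle $\Gamma_i$ of period $2\pi$. The perturbation $P$ is real analytic. A typical choice is $P_i=\delta J_i(X_i)+\ve G_i(X_0,\dots,X_N)$ plus higher-order terms in the heterogeneity $\delta$ and the coupling strength $\ve$. Periodic forcing is the case $P_0=0$.

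\begin{assumption}\label{as:coords}
Near each $\Gamma_i$ there are real-analytic coordinates $(\theta_i,\psi_i)$ in which $F_i$ takes the form $\dot\theta_i=1$, $\dot\psi_i=A_i\psi_i$.
\end{assumption}

We assume this throughout, and we retain every isostable coordinate. By Poincar\'e's linearization theorem \cite{arnold}, applied to the return map of an isochron, the assumption holds if the nontrivial Floquet multipliers are nonresonant and none is real and negative. In particular, it holds for all planar oscillators.

Let $\cZ_i=\nabla\theta_i$ and $\cI_i=D\psi_i$. Put
\[
s=\theta_0/\omega_0,\qquad \phi_i=\theta_i-\omega_is\quad(1\le i\le N),\qquad x=(\phi,\psi),\qquad A=\operatorname{diag}(\omega_iA_i).
\]
Then $\dot s=1+a$ and $\dot x=(0,A\psi)+\cF^\circ(s,x)$, where $a=\cZ_0\cdot P_0$, and $\cF^\circ$ has components $\omega_i(\cZ_i\cdot P_i-a)$ and $\omega_i\cI_i\cdot P_i$. For small $P$ we may use $s$ as time:
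\begin{equation}\label{eq:sys}
x'=(0,A\psi)+\cF(s,x),\qquad \cF=\frac{\cF^\circ-a\,(0,A\psi)}{1+a}.
\end{equation}
The function $\cF$ is $2\pi$-periodic in $s$ and in each $\phi_i$.

Choose $0<\kappa\le1$ and a norm on complex vectors $\psi$ such that $\|e^{sA}\|\le e^{-\kappa s}$ for $s\ge0$. Use the maximum norm on $\phi$, and let $|x|=\max(|\phi|,|\psi|)$. After multiplying these norms by a constant, we may assume that $\cF$ is holomorphic in $x$ and satisfies
\begin{equation}\label{eq:eta}
|\cF(s,x)|\le\eta\qquad\text{for } s\in\mathbb R,\quad |\im\phi|<16,\quad |\psi|<16.
\end{equation}
For the typical perturbation above, $\eta=O(|\ve|+|\delta|)$.

A \emph{locked state} is a real $2\pi$-periodic solution of \eqref{eq:sys} in this domain, with $\phi\in\mathbb R^N$. It represents a closed orbit of \eqref{eq:full} along which oscillator $i$ makes $\omega_i$ turns. Its Floquet multipliers are the nontrivial multipliers of that orbit.

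\subsection{High-Order Phase Reduction}

Write $\iota\phi=(\phi,0)$, and let $\langle\cdot\rangle$ denote the mean over $s$. A reduction consists of a vector field $H(\phi)$ and a periodic embedding $K(s,\phi)=\iota\phi+W(s,\phi)$, with $W=(u,v)$. Its residual is
\begin{equation}\label{eq:res}
R=\pa_sK+D_\phi K\,H-(0,Av)-\cF(s,K).
\end{equation}
If $R=0$, then $K$ maps solutions of $\phi'=H(\phi)$ to solutions of \eqref{eq:sys}.

For a continuous $2\pi$-periodic function $Q(s)=(Q^\phi,Q^\psi)$, the linear problem
\begin{equation}\label{eq:lin}
\pa_sW-(0,Av)+\iota H=Q,\qquad \langle u\rangle=0,
\end{equation}
has a unique solution with $W$ periodic and $H$ constant. We write it as $W=\cS Q$, $H=\cM Q$. Explicitly, $H=\langle Q^\phi\rangle$ and
\[
u(s)=\int_0^{2\pi}\frac{\pi-t}{2\pi}\,Q^\phi(s-t)\dd t,\qquad v(s)=\int_0^\infty e^{tA}Q^\psi(s-t)\dd t.
\]
In the supremum norm,
\begin{equation}\label{eq:SM}
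\|\cM\|\le1,\qquad \|u\|\le2\|Q\|,\qquad \|v\|\le\|Q\|/\kappa,\qquad \|\cS\|\le2/\kappa.
\end{equation}
Thus the conditions $R=0$ and $\langle u\rangle=0$ are equivalent to $(W,H)=(\cS Q,\cM Q)$, where
\begin{equation}\label{eq:formal}
Q=\cF(\cdot,\iota\phi+\cS Q)-(D_\phi\cS Q)\,\cM Q.
\end{equation}
Equation \eqref{eq:formal} has a unique solution $\hat Q$ as a formal series in $\cF$ without constant term, because each order is determined by the lower ones. We denote the resulting all-order reduction by $(\hat K,\hat H)$. The last term of \eqref{eq:formal} costs one derivative at each order, which is the obstacle to convergence.

\section{Derivation}\label{sec:derivation}

Fix an integer $r\ge0$.

\begin{assumption}\label{as:small}
The perturbation satisfies $\lambda:=(r+1)\eta/\kappa<1/100$.
\end{assumption}

We freeze a base point $\phi$ and solve \eqref{eq:formal} at $\phi+\xi$, discarding powers of $\xi$ above $r$. Let $\Pi_r$ denote this truncation. The unknown is a polynomial $Q=\sum_{j\le r}Q_j[\xi,\dots,\xi]$, whose coefficients are symmetric multilinear maps with values in periodic functions of $s$. It must satisfy
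\begin{equation}\label{eq:closure}
Q=\Pi_r\cN(Q),\qquad \cN(Q)=\cF\bigl(\cdot,\iota(\phi+\xi)+\cS Q\bigr)-(D_\xi\cS Q)\,\cM Q.
\end{equation}
Here $\phi$ is only a parameter, so no derivative is lost. We then keep the constant term:
\begin{equation}\label{eq:H}
H(\phi)=H^{[r]}(\phi)=\cM Q_0(\phi),\qquad W(\cdot,\phi)=\cS Q_0(\phi),\qquad K=\iota\phi+W.
\end{equation}

\begin{lemma}\label{lem:main}
Under Assumption \ref{as:small}, Equation \eqref{eq:closure} has a solution that is holomorphic in $(\phi,\cF)$ for $|\im\phi|<4$, periodic in $\phi$, and real for real data. It satisfies $\sum_j\|Q_j\|\le3\eta$. The residual of \eqref{eq:H} satisfies
\begin{equation}\label{eq:key}
|R(s,\phi)|\le2\eta\,\varrho(\phi)^{r+1},\qquad \varrho(\phi):=\frac{8(r+1)}{\kappa}\,|H(\phi)|<\frac14.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Solve the truncated equation.} For a power series $Y$ in $\xi$ and $0<\varrho\le1$, let $\|Y\|_\varrho=\sum_j\varrho^j\|Y_j\|$, using multilinear operator norms. These norms are submultiplicative. If $Y$ has degree at most $r$, then $\|D_\xi Y\|_\varrho\le(r/\varrho)\|Y\|_\varrho$.

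By \eqref{eq:eta}, Cauchy's estimate and polarization, the $j$th Taylor coefficient of $\cF$ at $\iota\phi$ has multilinear norm at most $\eta(e/12)^j\le\eta4^{-j}$. Hence
\[
\|\cF(\cdot,\iota\phi+Y)\|_1\le2\eta,\qquad \|D\cF(\cdot,\iota\phi+Y)\|_1\le\eta\qquad\text{if }\|Y\|_1\le2.
\]
On the ball $\|Q\|_1\le3\eta$ we have $\|\iota\xi+\cS Q\|_1\le2$, and so
\begin{equation}\label{eq:Nbound}
\|\cN(Q)\|_1\le2\eta+18r\eta^2/\kappa\le3\eta.
\end{equation}
The derivative of $\cN$ is
\[
\cN'(Q)\Delta=D\cF\,\cS\Delta-(D_\xi\cS Q)\,\cM\Delta-(D_\xi\cS\Delta)\,\cM Q.
\]
We have $\|D_\xi\cS Q\|_\varrho\le6r\eta/\kappa$ and $\|\cM Q\|_\varrho\le|\cM Q_0|+3\eta\varrho$. For $\Delta$ of degree at most $r$, it follows that
\begin{equation}\label{eq:Nprime}
\|\cN'(Q)\Delta\|_\varrho\le\Bigl(12\lambda+\frac{2r|\cM Q_0|}{\kappa\varrho}\Bigr)\|\Delta\|_\varrho.
\end{equation}
At $\varrho=1$ the factor is at most $18\lambda<1$. Therefore $\Pi_r\cN$ is a contraction of the ball. Its iterates starting from zero converge uniformly, which gives holomorphy, periodicity and reality. Also $|H|\le3\eta$, so $\varrho(\phi)\le24\lambda<1/4$.

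\emph{Step 2: Compare neighboring base points.} The constant term of \eqref{eq:closure} is
\begin{equation}\label{eq:Q0}
Q_0=\cF(\cdot,K)-\cS Q_1[H],
\end{equation}
where $Q_1=0$ if $r=0$. By \eqref{eq:res} and \eqref{eq:lin},
\begin{equation}\label{eq:R}
R=Q_0-\cF(\cdot,K)+D_\phi W\,H=\cS\,(D_\phi Q_0-Q_1)[H].
\end{equation}
Fix a unit vector $h$, and let $\nabla=h\cdot\pa_\phi-h\cdot\pa_\xi$ and $\Delta=\nabla Q$. The constant term of $\Delta$ is $\Delta_0=(D_\phi Q_0-Q_1)[h]$. The operator $\nabla$ annihilates $\phi+\xi$ and commutes with $D_\xi$, so $\nabla\cN(Q)=\cN'(Q)\Delta$. Its commutator with $\Pi_r$ involves only the coefficient $\cN_{r+1}$ of $\cN(Q)$. Applying $\nabla$ to \eqref{eq:closure} thus gives
\begin{equation}\label{eq:Delta}
\Delta=\Pi_r\cN'(Q)\Delta+(r+1)\,\cN_{r+1}[h,\xi,\dots,\xi].
\end{equation}
The last term is homogeneous of degree $r$. By \eqref{eq:Nbound}, its norm is at most $3(r+1)\eta\varrho^r$.

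\emph{Step 3: Choose the radius.} If $H(\phi)=0$, then $R=0$ by \eqref{eq:R}. Otherwise take $\varrho=\varrho(\phi)$. The factor in \eqref{eq:Nprime} is then less than $1/2$, so
\[
\|\Delta_0\|\le\|\Delta\|_\varrho\le6(r+1)\eta\varrho^r.
\]
This holds for every unit vector $h$. Equation \eqref{eq:R} now gives
\[
|R|\le\frac2\kappa\,|H|\cdot6(r+1)\eta\varrho^r=\frac32\,\eta\varrho^{r+1}.\qedhere
\]
\end{proof}

By Lemma \ref{lem:main}, the Taylor series of $H^{[r]}$ in $(\ve,\delta)$ converges on every polydisc on which $\cF$ is holomorphic and Assumption \ref{as:small} holds. By \eqref{eq:R}, $Q_0$ solves \eqref{eq:formal} up to the error $R=O(\eta^{r+2})$. Hence $H^{[r]}$ and $\hat H$ agree through order $r+1$.

\begin{remark}\label{rem:sharp}
For $r\ge1$, Assumption \ref{as:small} is optimal up to a constant. Consider
\[
\phi'=-\ve\sin\phi,\qquad \psi'=-\kappa\psi+\ve d_r\sin^r\phi,
\]
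with $d_r>0$ so small that $\eta\le C\ve$ for a constant $C$ independent of $r$. Lemma \ref{lem:main} would give a graph $\psi=v(s,\phi)$ that is invariant up to $O(\phi^{r+1})$ at the locked state $\phi=0$. Its mean $\bar v=\langle v\rangle$ would satisfy
\[
\kappa\bar v-\ve\sin\phi\,\pa_\phi\bar v=\ve d_r\sin^r\phi+O(\phi^{r+1}).
\]
At $\ve=\kappa/r$, the Taylor coefficients of $\bar v$ of degree less than $r$ vanish, and degree $r$ gives the contradiction $0=\ve d_r$. $\blacksquare$
\end{remark}

\section{Results}\label{sec:results}

\subsection{Phase-Locked States}

The bound \eqref{eq:key} is governed by the local rate of phase drift, which vanishes at a locked state. This makes the reduction exact there.

\begin{theorem}\label{thm:exact}
Let Assumptions \ref{as:coords} and \ref{as:small} hold, and let $H=H^{[r]}$.
\begin{enumerate}[label=(\alph*)]
\item The map $\phi_*\mapsto K(\cdot,\phi_*)$ is a bijection from the real zeros of $H$ to the locked states.
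\item If $r\ge1$, then $N$ Floquet multipliers of the locked state $K(\cdot,\phi_*)$ are the eigenvalues of $\exp(2\pi DH(\phi_*))$. All the others have modulus at most $e^{-2\pi(\kappa-2\eta)}<1$.
\item Every real solution with $|\psi(0)|\le1$ can be written uniquely as $x=K(s,\bar\phi)+(0,y)$, and for all $s\ge0$,
\begin{align}
|\bar\phi'-H(\bar\phi)|&\le5\eta\bigl(\varrho(\bar\phi)^{r+1}+e^{-\kappa s/2}\bigr),\label{eq:track}\\
|y|&\le(16\eta/\kappa)\,\varrho(\bar\phi)^{r+1}+2e^{-\kappa s/2}.\label{eq:y}
\end{align}
\item Near a zero $\phi_*$, the period map of \eqref{eq:sys} in these coordinates sends $(\bar\phi,0)$ to $(\Phi(\bar\phi),0)+O(|\bar\phi-\phi_*|^{r+1})$, where $\Phi$ is the time-$2\pi$ map of $H$.
\item Let $N=1$. If $H$ has a real zero, then every solution with $|\psi(0)|\le1$ converges to a locked state. Otherwise $|\phi(s)|\to\infty$ along every such solution.
\end{enumerate}
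\end{theorem}

The proof is in Appendix \ref{a:exact}. Estimate \eqref{eq:track} is a precise form of the separation of timescales assumed in \cite{park}.

\subsection{First-Order Averaging}

The procedure of \cite{park} can be described without expansions. Freeze $\phi$, let $v^\circ(s,\phi)$ be the small periodic solution of $v'=Av+\cF^{\circ,\psi}(s,\phi,v)$, and set
\[
H^{\rm av}(\phi)=\bigl\langle\cF^{\circ,\phi}(s,\phi,v^\circ)\bigr\rangle.
\]
With $\delta=b\ve$, and up to a constant rescaling of time, the reduction in \cite{park} is a Taylor polynomial of $H^{\rm av}$ in $\ve$ for the phase-isostable model used there. We compare it with $H^{[0]}$, whose zeros are exact.

\begin{proposition}\label{prop:av}
Let $A$ be real and diagonal, with the maximum norm on $\psi$. Suppose that $\eta<\kappa/100$ bounds $|\cF|$, $|\cF^\circ|$ and $|a|$ on the domain \eqref{eq:eta}. Then $|H^{\rm av}-H^{[0]}|\le5\eta^2$.

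Suppose also that these functions are holomorphic in $\ve$, and that one may take $\eta=C|\ve|$, for complex $|\ve|<\kappa/(100C)$. Then for $|\ve|\le\kappa/(200C)$, the Taylor polynomial of $H^{\rm av}$ of degree $M$ differs from $H^{[0]}$ by at most
\[
5C^2|\ve|^2+2C|\ve|\,\bigl(100C|\ve|/\kappa\bigr)^M.
\]
\end{proposition}

\begin{proof}
The function $v^\circ$ exists and depends holomorphically on the data by contraction. Let $Q^\circ=\cF^\circ(\cdot,\phi,v^\circ)$. For $r=0$ we have $Q_0=\cF(\cdot,K)$, so $|u|\le2\eta$. Since $A$ is real and diagonal, $|Av|\le\eta$. The identity $\cF^\circ-\cF=a\,((0,A\psi)+\cF)$ and \eqref{eq:SM} give
\[
\|Q_0-Q^\circ\|\le2\eta^2+\eta\bigl(2\eta+\|Q_0-Q^\circ\|/\kappa\bigr).
\]
This proves the first bound. The second follows from Cauchy's estimate, because $|H^{\rm av}|\le\kappa/100$ on the disc.
\end{proof}

\begin{remark}
The terms that first-order averaging keeps can be as large as $\ve(\ve/\kappa)^{\ell-1}$, while everything it omits is $O(\ve^2)$ uniformly in $\kappa$. This accounts for its accuracy on weakly attracting cycles. The omitted part is not zero. For $\dot\theta=1+\ve\cos\theta\cos t$ we have $H^{\rm av}=(\ve/2)\cos\phi$, whereas $u=(\ve/4)\sin(\phi+2s)+O(\ve^2)$ gives $H^{[0]}=H^{\rm av}-\ve^2/16+O(\ve^3)$. $\blacksquare$
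\end{remark}

\subsection{The All-Order Reduction of a Pair}

Now let $N=1$, and write $X=X_1$, $Y=X_0$, $\omega_X=n$, $\omega_Y=m$. Let $P$ depend analytically on $\ve$ and vanish at $\ve=0$. From here on, $H=H^{[1]}$.

Different methods define the phase differently, so we allow any formal choice. An \emph{all-order phase equation} is a formal series $\tilde H=\sum_{\ell\ge1}\ve^\ell\tilde H_\ell(\phi)$ for which some formal map
\[
E(s,\phi)=(s,\phi,0)+O(\ve)
\]
takes $\pa_s+\tilde H\pa_\phi$ to a scalar multiple of the vector field of \eqref{eq:sys} on $(s,\phi,\psi)$-space. The coefficients of positive order are required to be real analytic and $2\pi$-periodic. We say that $\tilde H$ \emph{converges} if it is the Taylor series of a function holomorphic near $\{\phi\in\mathbb R,\ \ve=0\}$. We do not ask that $E$ converge.

The series $\hat H$ is one example. So is $(\Omega_X-(n/m)\Omega_Y)/(1+\Omega_Y/m)$ for any normal form $\dot\vartheta_X=n+\Omega_X(\phi)$, $\dot\vartheta_Y=m+\Omega_Y(\phi)$ in the original time, such as that of \cite{gracht}.

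\begin{theorem}\label{thm:slip}
There is a formal series $\hat c$ in the perturbation, independent of $\phi$, such that every all-order phase equation is conjugate, by a formal change of variable $\phi\mapsto\phi+O(\ve)$, to
\begin{equation}\label{eq:normal}
\phi'=\frac{H(\phi)}{1+\hat c\,H(\phi)}.
\end{equation}
A convergent all-order phase equation exists if and only if $\hat c$ converges as a series in $\ve$.
\end{theorem}

The proof is in Appendix \ref{a:slip}. Equation \eqref{eq:normal} reads $\dd s=\dd\phi/H+\hat c\dd\phi$. Thus $2\pi\hat c$ is the correction to the time that $\phi$ needs to slip by $2\pi$.

\subsubsection{Identical Oscillators}

\begin{theorem}\label{thm:sym}
Suppose that $n=m=1$, $F_X=F_Y$, and $P_X(X,Y)=P_Y(Y,X)$. Then $\hat c$ converges, and so the pair has a convergent all-order phase equation.
\end{theorem}

This is also proved in Appendix \ref{a:slip}.

\subsubsection{Heterogeneous Oscillators}

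Let $\cG$ be a real Banach space of perturbations. We require that the functions $\cZ_i\cdot P_i$ and $\cI_i\cdot P_i$ be holomorphic on a fixed complex neighborhood of $\Gamma_X\times\Gamma_Y$, and bounded there by a constant times $\|P\|$. We consider two cases. In each, the perturbation $D$ is a frequency mismatch.

\paragraph{Case 1: A phase response with infinitely many harmonics}
The ratio $n{:}m$ is arbitrary. The space $\cG$ contains $D=(F_X,0)$ and the couplings
\[
G_j=\bigl(B_X(X)\cos j\theta_Y,\ B_Y(Y)\cos j\theta_X\bigr),\qquad j=1,2,\dots
\]
Here $B_X$ and $B_Y$ are fixed analytic vector fields, and the restriction of $\cZ_X\cdot B_X$ to $\Gamma_X$ is not a trigonometric polynomial. The choice $B_Y=0$ describes forcing. The choice $B_X=e^{\cos\theta_X}F_X$ shows that, for \emph{any} two oscillators, the space of all bounded holomorphic perturbations that are real on real points belongs to this case.

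\paragraph{Case 2: Nonradial isochron clocks}
Here $n=m=1$, and both oscillators are the Stuart--Landau model
\begin{equation}\label{eq:SL}
F(X)=X\bigl[i+\sigma(1-i\gamma)(1-|X|^2)\bigr],\qquad X\in\mathbb C,\quad\sigma>0.
\end{equation}
This is the nonradial isochron clock of \cite{park}. We assume that the shear ratio $\gamma$ is transcendental, and that $\cG$ contains $D=(iX,0)$ and $G=(Y,0)$. An example is the space of all complex-linear maps of $(X,Y)$.

\medskip
Let $\cG_{\rm div}$ be the set of $P\in\cG$ for which every all-order phase equation of the perturbation $\ve P$ diverges.

\begin{theorem}\label{thm:div}
In Cases 1 and 2, the set $\cG_{\rm div}$ is residual in $\cG$. If $P\in\cG_{\rm div}$ and $\tilde P\in\cG$, then $P+b\tilde P\in\cG_{\rm div}$ for almost every real $b$. If $\cG$ is finite dimensional, then $\cG_{\rm div}$ has full Lebesgue measure.
\end{theorem}

The proof is in Appendix \ref{a:div}.

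\begin{corollary}\label{cor:het}
Let $B$ be an analytic vector field such that $\cZ\cdot B$ is not a trigonometric polynomial on the limit cycle of $F$. Consider
\[
\dot X=(1+b\ve)F(X)+\ve B(X)p(\theta_Y),\qquad \dot Y=F(Y)+\ve B(Y)p(\theta_X).
\]
Let $p$ range over the Banach space of real periodic functions that are bounded and holomorphic on a fixed strip. For a residual set of $p$, there is a convergent all-order phase equation when $b=0$, and there is none for almost every $b$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:sym} covers $b=0$. The pairs $(b,p)$ form a space in Case 1. By the Kuratowski--Ulam theorem, for a residual set of $p$ there is a $b_0$ with $(b_0,p)\in\cG_{\rm div}$. Apply Theorem \ref{thm:div} with $\tilde P=D$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Under Assumptions \ref{as:coords} and \ref{as:small}, the existence and linear stability of locked states are determined exactly by a convergent phase reduction. For a generic pair, asking the reduction to describe phase drift to all orders as well rules out convergence. This obstruction cannot be seen in a symmetric pair, which adds to the evidence in \cite{park} that identical oscillators can be a misleading guide.

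\subsection{Limitations}

The constant $1/100$ is not optimized, and we do not claim that the parameter values simulated in \cite{park} satisfy Assumption \ref{as:small}. The quantity $\eta$ includes the size of the response functions on a complex neighborhood of the cycles, which can be large for strongly sheared or spiking oscillators.

Theorems \ref{thm:slip}--\ref{thm:div} concern two oscillators. Theorem \ref{thm:sym} gives convergence of the reduced equation in the time variable $s$, and makes no claim about the embedding. Case 2 leaves open the countably many algebraic values of $\gamma$, including the value $3/2$ used in \cite{park}. For those values we obtain divergence for generic analytic coupling from Case 1, but not for linear coupling.

\subsection{Utility of the Method}

Equation \eqref{eq:closure} is solved by iterating the same kinds of averages and convolutions that phase-isostable calculations already use. Different values of $\phi$ can be treated independently. The choice $r=0$ gives exact locking regions. The choice $r=1$ gives exact linear stability, so for three or more oscillators the Hopf points of $H$ are precisely the points at which a complex pair of Floquet multipliers crosses the unit circle. Larger $r$ gives the nonlinear terms of the period map through Theorem \ref{thm:exact}(d). In each case, the expansion in coupling strength and heterogeneity converges geometrically inside the range of Assumption \ref{as:small}.

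\appendix

\section{Exactness on Locked States}\label{a:exact}

We prove Theorem \ref{thm:exact}. For real $\phi$, Lemma \ref{lem:main} and Cauchy's estimate give
\[
|W|\le6\eta/\kappa,\qquad \|D_\phi W\|\le2\eta/\kappa,\qquad \|DH\|\le\eta.
\]
Also $\|D\cF\|\le\eta$ when $\phi$ is real and $|\psi|\le2$.

\paragraph{Part (a)}
If $H(\phi_*)=0$, then $R(\cdot,\phi_*)=0$, so $K(\cdot,\phi_*)$ is a locked state. Its mean phase difference is $\phi_*$, which gives injectivity.

Conversely, let $x(s)$ be a locked state, and put $\phi_*=\langle\phi\rangle$ and $Q^*=\cF(\cdot,x)$. By uniqueness in \eqref{eq:lin}, $\cM Q^*=0$ and $x=\iota\phi_*+\cS Q^*$. Equation \eqref{eq:Q0} at $\phi_*$ gives
\[
Q_0-Q^*=\cF(\cdot,\iota\phi_*+\cS Q_0)-\cF(\cdot,\iota\phi_*+\cS Q^*)-\cS Q_1\bigl[\cM(Q_0-Q^*)\bigr].
\]
The right side has norm at most $(8\eta/\kappa)\|Q_0-Q^*\|$. Hence $Q_0=Q^*$, so $H(\phi_*)=0$ and $x=K(\cdot,\phi_*)$.

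\paragraph{Part (c)}
The region $|\psi|\le1$ is forward invariant because $\eta<\kappa$. The map $\bar\phi\mapsto\bar\phi+u(s,\bar\phi)$ is a diffeomorphism of $\mathbb R^N$. Thus $(\bar\phi,y)$ are coordinates in this region, with $|y|\le2$. Substitution in \eqref{eq:sys} gives
\[
D_\phi K\,(\bar\phi'-H)+(0,y'-Ay)=\cF(s,K+(0,y))-\cF(s,K)-R.
\]
Write $M=\varrho(\bar\phi)^{r+1}$. Solving first for the phase component and then for the amplitude component, we obtain
\begin{equation}\label{eq:both}
|\bar\phi'-H|\le2\eta|y|+4\eta M,\qquad |y'-Ay|\le2\eta|y|+4\eta M.
\end{equation}
Since $4\eta M\le32\lambda|H|\le|H|$, we have $|\bar\phi'|\le2|H|+2\eta|y|$. Therefore, almost everywhere,
\[
|M'|\le2\lambda\kappa M+16\lambda^2\kappa|y|,\qquad |y|'\le-(\kappa-2\eta)|y|+4\eta M.
\]
The locally Lipschitz function $\zeta=|y|-16\eta M/\kappa$ then satisfies
\[
\zeta'\le-(\kappa-2\eta-256\lambda^2\eta)|y|+(4+32\lambda)\eta M\le-\frac\kappa2|y|+8\eta M=-\frac\kappa2\,\zeta.
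\]
So $\zeta\le2e^{-\kappa s/2}$, which is \eqref{eq:y}. Inserting this in \eqref{eq:both} gives \eqref{eq:track}.

\paragraph{Parts (b) and (d)}
Near a zero, $M=O(|\bar\phi-\phi_*|^{r+1})$. Part (d) follows from \eqref{eq:both} and Gronwall's inequality. For $r\ge1$, \eqref{eq:both} shows that the linearization at $(\phi_*,0)$ is block triangular. Its diagonal blocks are $DH(\phi_*)$ and $A+L(s)$, with $\|L(s)\|\le2\eta$. This proves (b).

\paragraph{Part (e)}
By \eqref{eq:track},
\begin{equation}\label{eq:rel}
|\bar\phi'-H|\le\tfrac25|H|+5\eta e^{-\kappa s/2}.
\end{equation}
If $H$ has no zero, then $\bar\phi'$ is eventually of one sign and bounded away from zero.

Suppose that $H$ has a zero, and let $d(s)$ be the distance from $\bar\phi(s)$ to any fixed zero. Then $|d'|\le2\eta d+5\eta e^{-\kappa s/2}$, so
\[
e^{2\eta s}d(s)\ge d(0)-\frac{5\eta}{\kappa/2-2\eta}>d(0)-1.
\]
A zero at initial distance at least one is therefore never reached. The zeros repeat periodically, so $\bar\phi$ is bounded.

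It follows that $\int_0^sH(\bar\phi)\bar\phi'\dd t$ is bounded, and \eqref{eq:rel} gives $\int_0^\infty H(\bar\phi)^2\dd s<\infty$. Since $H(\bar\phi(s))$ is Lipschitz, it tends to zero. If $H\not\equiv0$, its zeros are isolated, and $\bar\phi$ converges to one of them. If $H\equiv0$, then $\bar\phi'$ is integrable by \eqref{eq:rel}. In both cases $y\to0$ by \eqref{eq:y}. \qed

\section{The Phase-Slip Series}\label{a:slip}

We prove Theorems \ref{thm:slip} and \ref{thm:sym}. In this appendix, a prime denotes $\pa_\phi$.

\paragraph{Step 1: The difference $\hat H-H$ is divisible by $H^2$}
For $N=r=1$, take $\nabla=\pa_\phi-\pa_\xi$. The constant term of \eqref{eq:Delta} is
\[
\Delta_0=D\cF(\cdot,K)\,\cS\Delta_0-(\cS Q_1)\,\cM\Delta_0-H\,\cS Q_1'.
\]
The operator acting on $\Delta_0$ on the right has norm at most $8\eta/\kappa<1$. Solving for $\Delta_0$ and using \eqref{eq:R}, we get $R=H^2\tilde R$, where $\tilde R$ is holomorphic in $(\phi,\cF)$ and vanishes at $\cF=0$.

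By \eqref{eq:R}, the series $Q_0+H^2w$ solves \eqref{eq:formal} provided that
\begin{equation}\label{eq:w}
\begin{split}
w={}&-\tilde R+\int_0^1D\cF(\cdot,K+tH^2\cS w)\,\cS w\dd t-W'\cM w\\
&-(2H'\cS w+H\cS w')(1+H\cM w).
\end{split}
\end{equation}
Every term on the right that contains $w$ also contains a factor vanishing at $\cF=0$. Hence \eqref{eq:w} has a unique formal solution without constant term. Its term of order $\ell$ is a continuous homogeneous polynomial of degree $\ell$ in $\cF$, and is holomorphic in $\phi$. By uniqueness in \eqref{eq:formal},
\[
\hat H=H+H^2\cM w=\frac{H}{1+\hat gH},\qquad \hat g:=-\frac{\cM w}{1+H\cM w}.
\]
We define $\hat c$ to be the mean of $\hat g$ over $\phi$.

\paragraph{Step 2: Conjugacy to \eqref{eq:normal}}
Let $V=H/(1+\hat cH)$, and let $T$ be the periodic primitive of $\hat g-\hat c$ with mean zero. Then $\hat H=V/(1+T'V)$. Let $\chi(\phi)$ be the image of $\phi$ under the formal flow of $V$ for time $T(\phi)$. Differentiation gives $\chi'V=(V\circ\chi)(1+T'V)$, that is, $\chi'\hat H=V\circ\chi$. So $\hat H$ is conjugate to $V$, and $V$ is itself an all-order phase equation.

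Now let $\tilde H$ be any all-order phase equation, with map $E$. Precompose $E$ with the flow of $\pa_s+\tilde H\pa_\phi$ for a time $t(s,\phi)=O(\ve)$, chosen order by order so that the first component becomes $s$. This operation preserves the direction of the vector field. The scalar multiple in the definition must now be one, so the remaining components $\tilde K$ satisfy \eqref{eq:res} with $R=0$. Let $\tilde\chi$ be the mean over $s$ of the phase component of $\tilde K$. Then $\tilde K\circ\tilde\chi^{-1}$ satisfies $\langle u\rangle=0$. By uniqueness in \eqref{eq:formal}, $\tilde\chi$ conjugates $\tilde H$ to $\hat H$.

\paragraph{Step 3: The convergence criterion}
If $\hat c$ converges, then $V$ is a convergent all-order phase equation.

For the converse, first suppose that $H\equiv0$ for all small $\ve$. Then \eqref{eq:w} is a linear equation with no derivative of $w$ and with a small bounded operator on the right. So $w$ and $\hat c$ converge.

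Suppose now that $H\not\equiv0$. For any all-order phase equation $\tilde H$, the reciprocal $1/\tilde H$ is a formal Laurent series in $\ve$ whose coefficients are meromorphic near the real axis. Let $\tau_\pm(\tilde H)$ be the series of their means along horizontal lines just above and just below that axis. These series are invariant under formal conjugacy. Indeed, for a periodic meromorphic function $g$ and $\chi=\phi+O(\ve)$,
\[
(g\circ\chi)\,\chi'-g=\pa_\phi\sum_{k\ge1}\frac{g^{(k-1)}\,(\chi-\phi)^k}{k!},
\]
and each order of the right side has mean zero. Since $1/\hat H=1/H+\hat g$, we conclude that
\begin{equation}\label{eq:tau}
\tau_\pm(\tilde H)=\tau_\pm(\hat H)=\tau_\pm(H)+\hat c.
\end{equation}
If a nonzero series converges, then so do its series $\tau_\pm$: one integrates along a fixed line close to the real axis on which the leading coefficient has no zero. This applies to $H$. If it also applies to $\tilde H$, then $\hat c$ converges by \eqref{eq:tau}. This proves Theorem \ref{thm:slip}. \qed

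\paragraph{Step 4: The symmetric pair}
Use the same phase-isostable coordinates for both oscillators. By Step 3, we may assume $H\not\equiv0$. Exchanging the oscillators acts on the torus by $(s,\phi)\mapsto(s+\phi,-\phi)$, and it preserves the direction of the vector field of \eqref{eq:sys}. Conjugating the map $(s,\hat K)$ by this exchange shows that
\[
\tilde H(\phi)=-\frac{\hat H(-\phi)}{1+\hat H(-\phi)}
\]
is an all-order phase equation. Since $1/\tilde H(\phi)=-1-1/\hat H(-\phi)$, we have $\tau_+(\tilde H)=-1-\tau_-(\hat H)$. Equation \eqref{eq:tau} gives
\[
2\hat c=-1-\tau_+(H)-\tau_-(H).
\]
The right side converges, which proves Theorem \ref{thm:sym}. \qed

\section{Divergence}\label{a:div}

We prove Theorem \ref{thm:div}. We use the following consequence of the Remez and Bernstein inequalities \cite{borwein}. If $S\subset\mathbb R$ is bounded and has positive measure, then there is a constant $C_S$ such that every coefficient of every polynomial $q$ of degree at most $\ell$ is bounded by $C_S^\ell\sup_S|q|$.

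\subsection{Reduction to Poles in the Heterogeneity}

The map $P\mapsto\cF$ is analytic near $0\in\cG$ and vanishes there. By Step 1 of Appendix \ref{a:slip},
\[
\hat c(\ve P)=\sum_{\ell\ge1}c_\ell(P)\,\ve^\ell,
\]
where $c_\ell$ is a continuous homogeneous polynomial of degree $\ell$ on $\cG$. By Theorem \ref{thm:slip}, the complement of $\cG_{\rm div}$ is the union of the closed sets
\[
\mathcal E_M=\{P:\ |c_\ell(P)|\le M^\ell\text{ for all }\ell\},\qquad M=1,2,\dots
\]

Let $P\in\cG_{\rm div}$. The coefficient of $t^\ell$ in $c_\ell(\tilde P+tP)$ is $c_\ell(P)$. By the polynomial inequality, the set $\{t:\tilde P+tP\in\mathcal E_M\}$ has measure zero for each $M$. Since $\cG_{\rm div}$ is invariant under nonzero scaling, this proves the second assertion of the theorem. Once $\cG_{\rm div}$ is known to be nonempty, Fubini's theorem gives the third. It remains to show that no $\mathcal E_M$ contains a ball.

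For $G\in\cG$, consider the perturbation $\delta D+\ve G$. At $\ve=0$, the constant $Q=(n\delta,0)$ solves both \eqref{eq:formal} and \eqref{eq:closure}, so $H=\hat H=n\delta$. We may therefore expand the formal slip time as
\begin{equation}\label{eq:T}
\frac1{2\pi}\int_0^{2\pi}\frac{\dd\phi}{\hat H}=\frac1{2\pi}\int_0^{2\pi}\frac{\dd\phi}{H}+\hat c=\sum_{k\ge0}\ve^k\,T^G_k(\delta).
\end{equation}
Each $T_k^G$ is a formal Laurent series in $\delta$.

\begin{lemma}\label{lem:radius}
If some $\mathcal E_M$ contains a ball, then there is a $\delta_0>0$, independent of $G$ and $k$, such that every $T_k^G$ converges for $0<|\delta|<\delta_0$.
\end{lemma}

\begin{proof}
Let the ball have center $\tilde P$ and radius $2d$, and let $G\ne0$. The polynomial
\[
(t_1,t_2)\mapsto c_\ell\bigl(\tilde P+t_1d\,D/\|D\|+t_2d\,G/\|G\|\bigr)
\]
is bounded by $M^\ell$ on $[-1,1]^2$. Its coefficients are therefore bounded by $(CM)^\ell$, with $C$ absolute. Its part of degree $\ell$ is obtained by deleting $\tilde P$. So the coefficient of $\ve^k\delta^{\ell-k}$ in $\hat c(\delta D+\ve G)$ is at most
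\[
(CM)^\ell\,(\|G\|/d)^k\,(\|D\|/d)^{\ell-k}
\]
in modulus. For each $k$, the resulting series in $\delta$ has radius of convergence at least $d/(CM\|D\|)$.

The function $H$ is holomorphic on a fixed ball of complex perturbations and equals $n\delta$ at $\ve=0$. Thus the $\ve$-coefficients of $1/H$ are holomorphic on a punctured disc in $\delta$ that does not depend on $G$ or $k$. The lemma follows from \eqref{eq:T}.
\end{proof}

We contradict this conclusion by finding nonzero poles arbitrarily close to $\delta=0$.

\subsection{Case 1: Neighboring Resonances}

Take $G=G_j$. Write $z_X$ and $z_Y$ for the restrictions of $\cZ_X\cdot B_X$ and $\cZ_Y\cdot B_Y$ to the cycles. System \eqref{eq:sys} has the form
\[
\phi'=n\delta+\ve f+\ve^2f_2+O(\ve^3),\qquad \psi'=A_\delta\psi+\ve g+O(\ve^2),
\]
where $A_\delta=\operatorname{diag}(n(1+\delta)A_X,\,mA_Y)$. The functions $f$, $f_2$ and $g$ are polynomials in $\delta$. At $\psi=0$,
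\[
f=n\bigl[z_X(\theta_X)\cos j\theta_Y-(1+\delta)z_Y(\theta_Y)\cos j\theta_X\bigr]=\sum_{k,l}f_{kl}\,e^{i(k\theta_X+l\theta_Y)},
\]
with $\theta_X=\phi+ns$ and $\theta_Y=ms$.

Write $\hat H=n\delta+\ve h_1+\ve^2h_2+\cdots$, and let $(u_1,v_1)$ be the term of order $\ve$ in $\hat K$. Setting $R=0$ in \eqref{eq:res}, and evaluating all functions at $\psi=0$, gives
\begin{gather*}
h_1=\langle f\rangle,\qquad(\pa_s+n\delta\pa_\phi)u_1=f-\langle f\rangle,\qquad(\pa_s+n\delta\pa_\phi-A_\delta)v_1=g,\\
h_2=\langle f_2+u_1\pa_\phi f+D_\psi f\,v_1\rangle.
\end{gather*}
The series $T_2^G$ is the mean over $\phi$ of $h_1^2/(n\delta)^3-h_2/(n\delta)^2$.

On the mode $(k,l)$, the operator $\pa_s+n\delta\pa_\phi$ acts as multiplication by $id_{kl}$, where $d_{kl}=kn(1+\delta)+lm$. Every mode of $f$ and $g$ has $|k|=j$ or $|l|=j$. Along these modes, $|d_{kl}|\to\infty$ uniformly for $|\delta|\le1/2$. Hence the equations for $u_1$ and $v_1$ have solutions that are meromorphic in $|\delta|<1/2$ and regular at zero, and their Taylor series are the formal solutions.

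For real $|\delta|<1/2$, the matrix $A_\delta$ has no imaginary eigenvalue, so $v_1$ has no real pole. The mean of $u_1\pa_\phi f$ over $s$ and $\phi$ is
\[
-\sum_{kn+lm\ne0}\frac{k\,f_{kl}\,f_{-k,-l}}{kn(1+\delta)+lm}.
\]
Its residue at a real point $\delta_*\ne0$ is $-\frac1n\sum|f_{kl}(\delta_*)|^2$, where the sum is over the nonzero modes with $d_{kl}(\delta_*)=0$. No cancellation is possible.

By hypothesis, the $k$th Fourier coefficient of $z_X$ is nonzero for arbitrarily large $k$. For such a $k$, choose $j\ne k$ with $kn/m<j\le kn/m+2$. Then $f_{k,-j}\ne0$, so $T_2^{G_j}$ has a pole at
\[
\delta_*=\frac{jm}{kn}-1\in\Bigl(0,\frac{2m}{kn}\Bigr].
\]
This contradicts the conclusion of Lemma \ref{lem:radius} for large $k$.

\subsection{Case 2: Nonradial Isochron Clocks}

For \eqref{eq:SL}, the functions $\theta=\arg X+\gamma\log|X|$ and $\psi=|X|^{-2}-1$ satisfy $\dot\theta=1$ and $\dot\psi=-2\sigma\psi$. Under $\delta D+\ve G$, oscillator $Y$ is unperturbed, so $Y=e^{is}$ on the formal torus. In this subsection only, put
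\[
x=\frac{\ve e^{i\phi}}{2\sigma},\qquad y=\frac{\ve e^{-i\phi}}{2\sigma},\qquad\mu=\frac{\delta}{2i\sigma},\qquad\beta=\frac{1+i\gamma}2.
\]
Using $1/X=(1+\psi)^{\bar\beta}e^{-i\theta}$, we find
\begin{align*}
\phi'&=2i\sigma U,\qquad U=\mu+(1-\beta)\,x(1+\psi)^\beta-(1-\bar\beta)\,y(1+\psi)^{\bar\beta},\\
\psi'&=-2\sigma\bigl[\psi+x(1+\psi)^{1+\beta}+y(1+\psi)^{1+\bar\beta}\bigr].
\end{align*}
These equations do not contain $s$. So the normalized formal solution has $u=0$ and $\psi=V(x,y)=\sum V_{jk}x^jy^k$, where $V_{00}=0$ and
\begin{equation}\label{eq:V}
U\,(y\pa_y-x\pa_x)V+V+x(1+V)^{1+\beta}+y(1+V)^{1+\bar\beta}=0.
\end{equation}
Each $V_{jk}$ is obtained from lower coefficients by division by $1+(k-j)\mu$. It is thus rational in $\mu$ and regular at zero. Up to a nonzero constant, $T^G_{2\ell}$ is the Laurent expansion of the rational function $[x^\ell y^\ell]\,U^{-1}$, where brackets extract a coefficient. We show that this function has a pole at $\mu=1/\ell$ for every $\ell\ge2$.

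\paragraph{Step 1: Factor the residue}
Write $V=\sum_jV_j(y)x^j$. For $j\le\ell$, the only divisor that vanishes at $\mu=1/\ell$ is that of $V_{\ell0}$. Hence $V_0,\dots,V_{\ell-1}$ are regular there. The coefficient of $x^\ell$ in \eqref{eq:V} is a linear equation for $V_\ell$ with regular coefficients and regular forcing. So $V_\ell$ has at most a simple pole, with residue $\alpha_\ell\,\nu(y)$. Here $\alpha_\ell$ is the residue of $V_{\ell0}$, and $\nu$ is the solution with $\nu(0)=1$ of the homogeneous equation
\begin{equation}\label{eq:nu}
U_0\,(y\pa_y-\ell)\nu+\bigl[1+U_\psi\,y\pa_yV_0+(1+\bar\beta)\,y(1+V_0)^{\bar\beta}\bigr]\nu=0.
\end{equation}
In this equation,
\[
U_0=1/\ell-(1-\bar\beta)\,y(1+V_0)^{\bar\beta},\qquad U_\psi=-\bar\beta(1-\bar\beta)\,y(1+V_0)^{\bar\beta-1}.
\]
The function $V_\ell$ enters $[x^\ell]\,U^{-1}$ only through the term $-U_\psi V_\ell/U_0^2$. Therefore
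\begin{equation}\label{eq:residue}
\operatorname*{Res}_{\mu=1/\ell}\,[x^\ell y^\ell]\,U^{-1}=\bar\beta(1-\bar\beta)\,\alpha_\ell\,\tilde\alpha_\ell,\qquad
\tilde\alpha_\ell=[y^{\ell-1}]\,\frac{(1+V_0)^{\bar\beta-1}\nu}{U_0^2}.
\end{equation}
The recursions show that $\alpha_\ell$ is a polynomial in $\beta$ and that $\tilde\alpha_\ell$ is a polynomial in $\bar\beta$, both with rational coefficients. We check that neither is the zero polynomial by evaluating each at $1$.

\paragraph{Step 2: The first factor}
Set $\beta=1$ and $y=0$. Equation \eqref{eq:V} becomes
\[
(1-j\mu)V_{j0}=-[x^{j-1}](1+V)^2.
\]
At $\mu=1/\ell$, induction gives $(-1)^jV_{j0}>0$ for $1\le j<\ell$. The right side for $j=\ell$ is then nonzero, so $\alpha_\ell(1)\ne0$.

\paragraph{Step 3: The second factor}
Set $\bar\beta=1$, so that $U_0=1/\ell$ and $U_\psi=0$. Define a series $J(y)$ by $J(0)=1$ and $J_y/J=\ell(1+V_0)$. Equations \eqref{eq:V} and \eqref{eq:nu} give
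\[
yJ_{yy}+\ell J_y=\ell^2J,\qquad\nu=J^{-2}.
\]
Thus $\tilde\alpha_\ell(1)=\ell^2\,[y^{\ell-1}]J^{-2}$. Suppose that this vanishes. Then the second solution $J\int y^{-\ell}J^{-2}\dd y$ of the linear equation is a Laurent series $\sum q_ky^k$ with $q_{1-\ell}\ne0$. Its coefficients satisfy
\[
(k+1)(k+\ell)\,q_{k+1}=\ell^2q_k.
\]
Taking $k=-1,-2,\dots$ in turn shows that $q_k=0$ for every negative $k$, a contradiction. So $\tilde\alpha_\ell(1)\ne0$.

\medskip
Since $\gamma$ is transcendental, so are $\beta$ and $\bar\beta$, and the residue \eqref{eq:residue} is nonzero. Hence $T^G_{2\ell}$ has a pole at $\delta=2i\sigma/\ell$ for every $\ell\ge2$. This contradicts the conclusion of Lemma \ref{lem:radius} and completes the proof of Theorem \ref{thm:div}. \qed

\end{document}
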